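# Positivity without mass lumping in finite element methods for spectral fractional elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether finite element methods for $\mathcal A^\alpha u=f$, $0<\alpha<1$, can preserve positivity when the consistent mass matrix is used. Here $\mathcal A$ is a second order elliptic operator with Dirichlet boundary conditions, and the meshes are quasi-uniform and sufficiently fine.

We first consider linear elements, in any dimension, whose stiffness matrix is a uniformly connected $M$-matrix. The standard method then preserves positivity for all $\alpha\ge\alpha_0$, where $\alpha_0<1$ does not depend on $h$. So does its best uniform rational approximation (BURA) of sufficiently high degree. This corrects a conclusion of Harizanov, Lazarov, Marinov, Margenov and Pasciak.

We then drop all angle conditions and allow elements of any degree $p$, for smooth coefficients and $d=2,3$. For every $\alpha$ we construct a linear method that preserves positivity exactly and needs $O(\log^2(1/h))$ shifted solves. For sufficiently regular and compatible data, its $L^2$ order is $p+1$ on smooth domains with exactly fitted elements, and $2$ on convex polytopes. On polytopes, the data and the solution are set to zero within $O(h)$ of corners and edges. An example shows that this step cannot be omitted in general. The constants in these results, including $\alpha_0$, are not computed.

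## 1. Introduction

### 1.1. Spectral fractional powers and positivity

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $a(x)$ be a bounded, symmetric, uniformly positive definite matrix. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $\mathcal A$ be the self-adjoint operator generated by
$$a(v,w)=\int_\Omega a(x)\nabla v\cdot\nabla w\,dx,\qquad v,w\in H^1_0(\Omega).$$
The solution of $\mathcal A^\alpha u=f$ is given by the Balakrishnan formula
$$u=\mathcal A^{-\alpha}f=c_\alpha\int_0^\infty\mu^{-\alpha}(\mu+\mathcal A)^{-1}f\,d\mu,\qquad c_\alpha=\frac{\sin\pi\alpha}{\pi}.\tag{1.1}$$
Every resolvent in (1.1) maps nonnegative functions to nonnegative functions. Hence $f\ge0$ implies $u\ge0$. We are interested in discretizations that keep this property.

### 1.2. Semi-discrete and fully discrete schemes

Let $V_h\subset H_0^1(\Omega)$ be the Lagrange finite element space of degree $p$ on a quasi-uniform simplicial mesh of maximal diameter $h$. Denote its nodal basis by $\{\phi_i\}$ and its interior nodes by $x_i$. The stiffness and consistent mass matrices are $\mathbb S_{ij}=a(\phi_i,\phi_j)$ and $\mathbb M_{ij}=(\phi_i,\phi_j)$.

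Define $\mathbb A:V_h\to V_h$ by $(\mathbb Av,w)=a(v,w)$. Let $\lambda_1$ be its smallest eigenvalue, and let $\pi_h$ be the $L^2$ projection onto $V_h$. For a scalar function $r$, the operator $r(\mathbb A)\pi_h$ has the kernel
$$K_r(x,y)=\sum_{i,j}\phi_i(x)\big[r(\mathbb M^{-1}\mathbb S)\mathbb M^{-1}\big]_{ij}\phi_j(y).\tag{1.2}$$
It preserves positivity if and only if $K_r\ge0$. For $p=1$ this means that the matrix in brackets is nonnegative. We write $R_\mu(x,y)$ for the kernel of $(\mu+\mathbb A)^{-1}\pi_h$, whose matrix is $(\mathbb S+\mu\mathbb M)^{-1}$.

The *semi-discrete method* [5] and the fully discrete *BURA method* [13] correspond, respectively, to
$$r(\lambda)=\lambda^{-\alpha}\qquad\text{and}\qquad r(\lambda)=\lambda_1^{-\alpha}r_{\alpha,k}(\lambda_1/\lambda).\tag{1.3}$$
Here $r_{\alpha,k}$ is the best uniform rational approximation of type $(k,k)$ to $t^\alpha$ on $[0,1]$. Its error is denoted by $E_{\alpha,k}$. By (1.1) and [13, Proposition 2.1], both functions in (1.3) have the form
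$$r(\lambda)=c_0+\int_{[0,\infty)}\frac{d\sigma(\mu)}{\mu+\lambda},\qquad c_0\ge0,\quad\sigma\ge0.\tag{1.4}$$
The difficulty is that $R_\mu$ takes negative values for large $\mu$, even on the best meshes.

### 1.3. Existing results on positivity

(1) For $\alpha=1$ and $p=1$, angle conditions make $\mathbb S$ an $M$-matrix [7, 26]. Without them, the discrete Green's function can be negative on arbitrarily fine meshes [10]. For quadratic elements the discrete maximum principle is very restrictive [15]. Weaker sufficient conditions for $p=1$ are given in [11]. Leykekhman and Pruitt [18] proved interior positivity of the piecewise linear Green's function on smooth convex planar domains, with no angle condition. Theirs is the earlier work closest to Sections 3 and 4.1 below.

(2) For the heat equation and for time-fractional diffusion, the spatially semi-discrete consistent mass method does not preserve positivity. Time stepping can restore it under conditions on the mesh and lower bounds on the step [6, 17].

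(3) For spectral fractional powers, positivity is known for finite differences and for lumped linear elements, provided that the underlying matrix is an $M$-matrix [13, 14]. Nonlinear limiting is used in [4]. The consistent mass method is examined numerically in [13, Section 4.1]. On uniform meshes of a rectangle and of an L-shaped domain, the matrix $\mathbb M(\mathbb M^{-1}\mathbb S)^\alpha$ was found to have positive off-diagonal entries. The authors inferred that positivity fails there for every $\alpha\in(0,1)$, and they expected the same in three dimensions.

(4) Monotone schemes for the integral fractional Laplacian, which is a different operator, are studied in [12, 16]. Sign thresholds in the fractional order are known for its one-dimensional stiffness matrix [21] and for truncated Fourier kernels [19].

### 1.4. Organization of the paper and contributions

Section 2 treats linear elements with a uniformly connected $M$-matrix $\mathbb S$. Theorem 2.2 shows that both methods (1.3) preserve positivity for $\alpha\ge\alpha_0$ and small $h$, provided that $E_{\alpha,k}\le ch^{2\alpha}$ in the BURA case. The theorem covers the uniform mesh families of [13] and their three-dimensional analogue. Thus the inference in (3) does not hold.

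Sections 3 and 4 treat general quasi-uniform meshes and any degree, for $d=2,3$ and smooth coefficients. The domain is a polytope, or a smooth domain with exactly fitted elements. There are three results.

- Theorem 3.1 shows that three smoothing steps at a scale $O(h)$ make the discrete Green's function positive. This holds up to the boundary, except near corners and edges.
- Theorem 4.1 shows that the kernel of the unmodified semi-discrete method can be negative only within $O(h)$ of the diagonal or of the corners and edges. For $d=2$ and $\alpha$ near $1$, it is also positive near the diagonal, outside a boundary layer of width $O(h)$.
- Theorem 4.2 gives a positivity preserving rational method for every $\alpha$, with error estimates on smooth domains and on convex polytopes.

The proofs use several classical ideas. Removing entries of the wrong sign by a factorization goes back to Lorenz [22]. The logarithmic estimate in Section 2 is a discrete form of Moser's [23]. Section 3 uses exponential weights in the manner of Combes–Thomas and Davies, and the compactness method of Avellaneda and Lin [2]; see [9] for Campanato estimates for finite elements. Gauss–Jacobi rules for fractional powers appear in [1].

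Throughout, $c$ and $C$ are positive constants independent of $h$. We write $X\asymp Y$ for $cY\le X\le CY$. Inequalities between matrices are entrywise, and those between kernels are pointwise. We also set
$$\delta(x)=\operatorname{dist}(x,\partial\Omega),\qquad\delta_\ell(x)=\min\{1,\delta(x)/\ell\}.$$

## 2. The consistent mass method under an angle condition

### 2.1. A criterion for positivity

When $\alpha$ is close to $1$, the small shifts in (1.1) outweigh the large ones. The following lemma makes this precise.

**Lemma 2.1.** *For every $C_0>0$ there are $\alpha_0<1$ and $\epsilon_0>0$ with the following property. Suppose that, for some $x,y\in\Omega$ and $b,\mathcal E>0$,*
$$R_\mu(x,y)\ge\mathcal E\quad(0\le\mu\le b),\qquad R_\mu(x,y)\ge-C_0\frac b\mu\,\mathcal E\quad(\mu>b).\tag{2.1}$$
*Let $\alpha_0\le\alpha<1$, and let $r$ of the form (1.4) satisfy $|\lambda^\alpha r(\lambda)-1|\le\epsilon_0$ at $\lambda=b$ and $\lambda=2b$. Then $K_r(x,y)>0$.*

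*Proof.* Put $Q=bc_0+\int_{(b,\infty)}(b/\mu)\,d\sigma$. The kernel of $\pi_h$ is $\lim_{\mu\to\infty}\mu R_\mu$, and $b\,r(b)\le\sigma([0,b])+Q$. Therefore
$$K_r(x,y)\ge\mathcal E\big(\sigma([0,b])-C_0Q\big)\ge\mathcal E\big(b\,r(b)-(C_0+1)Q\big).$$
On the other hand,
$$2b\,r(2b)-b\,r(b)=bc_0+\int\frac{b\mu\,d\sigma(\mu)}{(\mu+b)(\mu+2b)}\ge\frac Q6 .$$
So it suffices that $2r(2b)/r(b)<1+1/(6C_0+6)$. The left side is at most $2^{1-\alpha_0}(1+\epsilon_0)/(1-\epsilon_0)$, which can be made arbitrarily close to $1$. ∎

We shall apply the lemma with $b\asymp h^{-2}$. For small $h$ we have $b\ge\lambda_1$, and the BURA function has relative error at most $(2b/\lambda_1)^\alpha E_{\alpha,k}$ at $b$ and $2b$. The lemma therefore applies to it as soon as
$$E_{\alpha,k}\le c\,h^{2\alpha}\tag{2.2}$$
with $c$ small. This is also the accuracy needed to match the discretization error for $f\in L^2(\Omega)$.

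Large shifts are controlled by the theorem of Demko, Moss and Smith [8]. If $B$ is symmetric positive definite, then $|(B^{-1})_{ij}|\le C\|B^{-1}\|q^{n(i,j)}$. Here $n(i,j)$ is the distance in the sparsity graph, and $C$ and $q<1$ depend only on a bound for the condition number. For fixed $\theta>0$ and $\mu\ge\theta h^{-2}$, all eigenvalues of $\mathbb S+\mu\mathbb M$ are comparable to $\mu h^d$. Since $|\phi_i|\le C\delta_h$, there is $\gamma_\theta>0$ such that
$$|R_\mu(x,y)|\le C_\theta\,\mu^{-1}h^{-d}\delta_h(x)\delta_h(y)\,e^{-\gamma_\theta|x-y|/h},\qquad\mu\ge\theta h^{-2}.\tag{2.3}$$

### 2.2. A threshold independent of the mesh size

Let $p=1$, and let $\Omega$ be a Lipschitz polytope of any dimension. The coefficient need only be measurable. Fix $c_1,C_1>0$. Call an edge between two interior nodes *strong* if $\mathbb S_{ij}\le-c_1h^{d-2}$. We say that $\mathbb S$ is a *uniformly connected $M$-matrix* if the following two conditions hold.

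- **(M1)** $\mathbb S_{ij}\le0$ for $i\ne j$.
- **(M2)** Any two interior nodes $x_i,x_j$ are joined by a path of at most $C_1|x_i-x_j|/h$ strong edges.

For the Laplacian, these conditions hold on the uniform meshes of a square or an L-shaped domain, where $\mathbb S$ is the five-point matrix. They also hold on the Kuhn triangulation of a cube, where $\mathbb S$ is the seven-point matrix.

**Theorem 2.2.** *Assume (M1) and (M2). There are $\alpha_0<1$ and $h_0,c>0$ such that, for $h\le h_0$ and $\alpha_0\le\alpha<1$, all entries of $(\mathbb M^{-1}\mathbb S)^{-\alpha}\mathbb M^{-1}$ are positive. The same holds for the matrix of the BURA method whenever $E_{\alpha,k}\le ch^{2\alpha}$. In particular, both methods then preserve positivity.*

*Proof.* Take $h$ as the unit of length. The entries of $\mathbb S$ and $\mathbb M$ are then bounded, and a shift $\mu$ becomes $t=\mu h^2$. For $0<\theta\le1$ put $H_\theta=(\mathbb S+\theta I)^{-1}$. This matrix is nonnegative by (M1).

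*Step 1: small shifts.* Let $v$ be column $j$ of $H_\theta$. Then $v_j\ge c$. Since $(\mathbb S+\theta I)v\ge0$, we have $v_i\ge cv_{i'}$ across every strong edge. By (M2), $v>0$ and
$$v_i\le e^{C|x_i-x_{i'}|}v_{i'}\qquad\text{for all }i,i'.\tag{2.4}$$
Consequently $H_\theta\mathbb M\le C_2H_\theta$, with $C_2$ independent of $\theta$. We may assume that $C_2\ge\|\mathbb M\|$.

For $0\le t\le\theta/C_2$, the matrix $N=H_\theta(\theta I-t\mathbb M)$ is nonnegative, and $\|N\|\le\theta\|H_\theta\|<1$. Hence
$$(\mathbb S+t\mathbb M)^{-1}=\sum_{n\ge0}N^nH_\theta\ge H_\theta,\qquad0\le t\le\theta/C_2.\tag{2.5}$$

*Step 2: slow decay of $H_\theta$.* For every vector $\zeta$, expanding the squares gives
$$\sum_{i<i'}|\mathbb S_{ii'}|v_iv_{i'}\Big(\frac{\zeta_i}{v_i}-\frac{\zeta_{i'}}{v_{i'}}\Big)^2=\zeta^T(\mathbb S+\theta I)\zeta-\sum_i\frac{\zeta_i^2}{v_i}\big((\mathbb S+\theta I)v\big)_i.\tag{2.6}$$
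Fix a large constant $\rho_0$, and let $\theta$ be small. Call a ball $B$ of radius $\rho$ *admissible* if $4B\subset\Omega$ and $\rho_0\le\rho\le\theta^{-1/2}$.

For such a ball, let $\zeta$ consist of the nodal values of a cutoff function that equals $1$ on $2B$, vanishes outside $3B$, and has gradient $O(1/\rho)$. The right side of (2.6) is then at most $C\rho^{d-2}$. Where $\zeta_i=\zeta_{i'}=1$, we use
$$\frac{(v_i-v_{i'})^2}{v_iv_{i'}}\ge(\log v_i-\log v_{i'})^2.$$
By (M2), each edge of an element meeting $B$ can be replaced by a path of boundedly many strong edges. This path lies in $2B$ if $\rho_0$ is large. Thus the piecewise linear function $L$ with nodal values $\log v_i$ satisfies $\int_B|\nabla L|^2\le C\rho^{d-2}$. By the Poincaré inequality, the mean oscillation of $L$ on $B$ is at most $C$.

Now let $h$ be small, depending on $\theta$. Since $\Omega$ is Lipschitz, there is a chain of at most
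$$C\log(1/\theta)+C\sqrt\theta\,|x_i-x_j|$$
admissible balls with two properties. Consecutive balls overlap in a fixed fraction of both volumes. The first and last balls have bounded radius and lie at bounded distance from $x_j$ and $x_i$, respectively. To construct the chain, let the radii grow geometrically along an interior cone up to size $\asymp\theta^{-1/2}$, travel with that radius, and then descend along another cone.

The mean of $L$ changes by at most $C$ from one ball to the next. Using (2.4) at the two ends, we obtain
$$(H_\theta)_{ij}\ge c\,\theta^{C}e^{-C_3\sqrt\theta\,|x_i-x_j|},\tag{2.7}$$
with constants independent of $\theta$.

*Step 3: conclusion.* By (2.5) with $\theta=1$, the matrix $(\mathbb S+t\mathbb M)^{-1}$ is nonnegative for $t\le1/C_2$. For $t\ge1/C_2$, estimate (2.3) bounds its entries in modulus by $Ct^{-1}e^{-\gamma'|x_i-x_j|}$, for some $\gamma'>0$.

Fix $\theta$ so small that $C_3\sqrt\theta\le\gamma'$. Then (2.5) and (2.7) give (2.1) at every pair of nodes, with $b=\theta/C_2$, $\mathcal E=ce^{-\gamma'|x_i-x_j|}$, and $C_0$ independent of $h,i,j$. Lemma 2.1 and (2.2) finish the proof. ∎

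### 2.3. Two examples

Some lower bound on $\alpha$ is necessary. On a fixed mesh, the matrix in Theorem 2.2 tends to $\mathbb M^{-1}$ as $\alpha\to0$, and $\mathbb M^{-1}$ has negative entries. On symmetric meshes the admissible range is large.

**Proposition 2.3.** *Let $\mathcal A=-\Delta$ and $p=1$. For every $h$, the semi-discrete method preserves positivity for $\alpha\ge1/3$ on uniform meshes of an interval. It does so for $\alpha\ge1/2$ on meshes of congruent equilateral triangles.*

*Proof.* Let $\mathbb P$ be the adjacency matrix of the interior nodes, divided by $2$ if $d=1$ and by $6$ if $d=2$. Its spectral radius is less than $1$. Up to positive factors, $\mathbb S=I-\mathbb P$ and $\mathbb M=I+\frac d2\mathbb P$. The matrix in (1.2) is therefore a positive multiple of
$$(I-\mathbb P)^{-\alpha}\big(I+\tfrac d2\mathbb P\big)^{\alpha-1}=\exp\sum_{n\ge1}\frac{\alpha+(1-\alpha)(-d/2)^n}{n}\,\mathbb P^n.$$
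All coefficients in the sum are nonnegative when $\alpha\ge d/(d+2)$. ∎

A few bad elements at a corner are enough to defeat all methods of this type.

**Proposition 2.4.** *Let $\mathcal A=-\Delta$ on the unit square and $p=1$. There is a quasi-uniform family of meshes on which, for small $h$, the operator $r(\mathbb A)\pi_h$ fails to preserve positivity for every positive, strictly decreasing function $r$.*

*Proof.* Put $O=(0,0)$, $B_1=(s,0)$, $B_2=(0,s)$, $z=(s/5,s/5)$ and $z'=(2s,2s)$. Complete the triangles $OB_1z$, $OzB_2$, $B_1z'z$, $B_2zz'$ to a quasi-uniform mesh with $h\asymp s$ whose interior nodes form a connected graph. The only interior neighbor of $z$ is $z'$. Both angles opposite the edge $zz'$ are obtuse, so $\mathbb S_{zz'}$ is a positive constant.

The matrix $\mathbb K=r(\mathbb M^{-1}\mathbb S)\mathbb M^{-1}$ has a positive diagonal. If $\mathbb K\ge0$, then $\mathbb K\mathbb M$ is nonnegative and irreducible. Its Perron vector $v>0$ satisfies $(\mathbb S-\lambda_1\mathbb M)v=0$, because $r$ is strictly decreasing. For small $h$, however, both nonzero entries in row $z$ of $\mathbb S-\lambda_1\mathbb M$ are positive. This is a contradiction. ∎

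## 3. The smoothed Green's function on general meshes

### 3.1. Setting and main estimate

From now on $d\in\{2,3\}$, the coefficient $a$ is $C^\infty$ in a neighborhood of $\overline\Omega$, and the degree $p\ge1$ is arbitrary but fixed. No angle condition is imposed. We allow two geometries.

- **(S)** The boundary is $C^\infty$ and is fitted exactly by curved elements that are regular of order $p$ [3]. We put $\Sigma=\emptyset$.
- **(P)** The domain is a Lipschitz polytope and the elements are straight. We let $\Sigma$ be the set of its vertices if $d=2$, and the union of its closed edges if $d=3$.

Set
$$\Omega^\ell=\{x\in\Omega:\operatorname{dist}(x,\Sigma)\ge C_\Omega\ell\}.$$
In case (S) this is all of $\Omega$. In case (P) we choose $C_\Omega$ so that, for small $\ell$ and $x\in\Omega^\ell$, the ball $B_{8\ell}(x)$ misses $\Sigma$ and meets at most one facet.

We use the standard inverse inequalities and the local estimates for the nodal interpolant $I_h$. We also use their consequence, superapproximation [24]. Suppose that $h\le\rho\le1$ and that $|D^j\zeta|\le\Lambda\rho^{-j}$ for $j\le2$ on an element. Then every finite element function $v$ satisfies, with $L^2$ norms over that element,
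$$\|\zeta v-I_h(\zeta v)\|+\rho\|\nabla(\zeta v-I_h(\zeta v))\|\le C\Lambda\frac h\rho\big(\|v\|+\rho\|\nabla v\|\big).\tag{3.1}$$

**Theorem 3.1.** *There are $K_0,\ell_0,\gamma,c>0$ and $\theta_0\in(0,1)$ with the following property. Let $K_0h\le\ell\le\ell_0$ and $0\le\mu\le\theta_0\ell^{-2}$. Then the kernel $\Gamma_\mu$ of*
$$(I+\ell^2\mathbb A)^{-3}(\mu+\mathbb A)^{-1}\pi_h$$
*satisfies*
$$\Gamma_\mu(x,y)\ge c\,\ell^{2-d}\delta_\ell(x)\delta_\ell(y)\,e^{-\gamma|x-y|/\ell}\qquad\text{for all }x,y\in\Omega^\ell.$$

The kernel may be exponentially small, so an ordinary error estimate cannot decide its sign. We shall compare the discrete and continuous problems at the single scale $\ell$. The errors are then absorbed in a series all of whose terms are nonnegative.

Put
$$J=(I+\ell^2\mathcal A)^{-1},\qquad J_h=(I+\ell^2\mathbb A)^{-1}\pi_h,\qquad\kappa=1-\mu\ell^2.$$
Then
$$(\mu+\mathbb A)^{-1}\pi_h=\ell^2J_h(I-\kappa J_h)^{-1}.\tag{3.2}$$

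*For the rest of this section, $\ell$ is the unit of length.* The mesh size becomes $\eta=h/\ell$, which we assume small. Constants do not depend on $\ell$, $\eta$ or $\kappa$. The letter $\epsilon$ denotes quantities that tend to zero with $\eta$, uniformly in all other parameters. We write $D_\rho(x)=\Omega\cap B_\rho(x)$.

### 3.2. Weighted estimates

For a small $\gamma>0$, an operator $X$ on $L^2(\Omega)$ and a function $g$, define
$$[X]=\sup_{|\xi|\le\gamma}\|e^{\xi\cdot z}Xe^{-\xi\cdot z}\|,\qquad[g]_x=\sup_{|\xi|\le\gamma}\|e^{\xi\cdot(z-x)}g\|,$$
where $z$ is the variable in $\Omega$. The norm $[\,\cdot\,]$ is submultiplicative. Choosing $\xi$ parallel to $x-y$ gives
$$|(g,Xg')|\le[g]_x\,[X]\,[g']_y\,e^{-\gamma|x-y|}.\tag{3.3}$$

**Lemma 3.2.** *If $\gamma$ and $\eta$ are small, then*
$$\|e^{\xi\cdot z}J_hf\|+\|e^{\xi\cdot z}\nabla J_hf\|\le C\|e^{\xi\cdot z}f\|\qquad\text{for }|\xi|\le2\gamma,\tag{3.4}$$
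*and the same holds for $J$. Moreover,*
$$\|(J_h-J)f\|_{H^1}\le C\eta^{1/4}\|f\|,\qquad[J_h-J]\le\epsilon.\tag{3.5}$$

*Proof.* Let $v=J_hf$, and let $N$ denote the left side of (3.4). For small $\gamma$,
$$(v,e^{2\xi\cdot z}v)+a(v,e^{2\xi\cdot z}v)\ge cN^2.$$
Test the equation for $v$ with $I_h(e^{2\xi\cdot z}v)$ and use (3.1). This gives $cN^2\le C\eta N^2+CN\|e^{\xi\cdot z}f\|$, and (3.4) follows. The proof for $J$ needs no interpolation.

On a Lipschitz domain, $\mathcal A^{-1}$ maps $H^{-3/4}$ boundedly into $H^{5/4}$ [25]. Hence $D(\mathcal A^{5/8})\subset H^{5/4}$. In the original variables, $\|\mathcal A^{5/8}Jf\|\le\ell^{-5/4}\|f\|$. Céa's lemma and quasi-interpolation therefore bound the error, in the norm $\|\cdot\|+\ell\|\nabla\cdot\|$, by $C\ell h^{1/4}\ell^{-5/4}\|f\|$. This is the first part of (3.5).

For the second part, let $|\xi|\le2\gamma$ and apply the three lines theorem to
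$$s\mapsto e^{s\xi\cdot z}(J_h-J)e^{-s\xi\cdot z}.$$
The norm is at most $C\eta^{1/4}$ on $\operatorname{Re}s=0$, and at most $C$ on $\operatorname{Re}s=1$. Taking $s=1/2$ gives $[J_h-J]\le C\eta^{1/8}$. ∎

### 3.3. Pointwise estimates up to the boundary

**Lemma 3.3.** *Let $x\in\Omega^\ell$, and let $v\in V_h$ satisfy $a(v,\varphi)=(g,\varphi)$ for all $\varphi\in V_h$. Put*
$$\mathcal M=\|\nabla v\|_{L^2(D_8(x))}+\|g\|_{L^6(D_8(x))}.$$
*Then, for almost all $y,y'\in D_2(x)$,*
$$|\nabla v(y)|\le C\mathcal M,\qquad|\nabla v(y)-\nabla v(y')|\le C\mathcal M\,(|y-y'|+\eta)^{1/4}.$$

*Proof.* Consider centers $z\in\overline{D_4(x)}$ and radii $\rho\le1$ of two kinds.

- In the *interior case*, $B_\rho(z)\subset\Omega$, and we put $\mathcal N=\mathbb R^d$.
- In the *boundary case*, $z\in\partial\Omega$, and $\mathcal N$ is the line spanned by the normal at $z$.

Let $|\cdot|_\rho$ be the root mean square over $D_\rho(z)$, and write $\|g\|_6$ for the norm of $g$ appearing in $\mathcal M$. Define
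$$\Phi(\rho)=\min_{b\in\mathcal N}|\nabla v-b|_\rho.$$
We claim that there are $\vartheta\in(0,1/4)$, $\eta_0>0$ and $C$ such that
$$\Phi(\vartheta\rho)\le\vartheta^{1/2}\Phi(\rho)+C\big(\rho|\nabla v|_\rho+\rho^{1/2}\|g\|_6\big)\qquad\text{whenever }\eta\le\eta_0\rho.\tag{3.6}$$

Fix $\vartheta$, and suppose that no $\eta_0$ and $C$ work. Since always $\Phi(\vartheta\rho)\le C_\vartheta\Phi(\rho)$, there is a sequence of instances with
$$\eta/\rho\to0,\qquad\rho|\nabla v|_\rho+\rho^{1/2}\|g\|_6=o(\Phi(\rho)),\qquad\Phi(\vartheta\rho)>\vartheta^{1/2}\Phi(\rho).$$
Because $\Phi(\rho)\le|\nabla v|_\rho$, we also have $\rho\to0$.

Let $b$ be the minimizer in $\Phi(\rho)$. In the interior case, let $L$ be the affine function with gradient $b$ for which $v-I_hL$ has mean zero on $B_\rho(z)$. In the boundary case, let $L$ be the multiple of the distance to the nearby boundary with $\nabla L(z)=b$. In both cases,
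$$|\nabla I_hL-b|\le C\rho|b|=o(\Phi(\rho))\qquad\text{on }D_\rho(z).$$

Rescale $(v-I_hL)/(\rho\Phi(\rho))$ to the unit ball, extend it by zero outside the domain, and call the result $U$. By the Poincaré inequality, $U$ is bounded in $H^1(B_1)$. For rescaled finite element test functions $\varphi$ supported in $B_1$,
$$\Big|\int a(z)\nabla U\cdot\nabla\varphi\Big|\le o(1)\|\nabla\varphi\|.\tag{3.7}$$
Here we have used that the constant field $a(z)b$ is orthogonal to $\nabla\varphi$.

Along a subsequence, $a(z)\to a_\infty$, and the rescaled domains converge to the ball or to a half-ball. Also $U\to U_\infty$, weakly in $H^1$ and strongly in $L^2$. Testing (3.7) with interpolants of smooth functions shows that $U_\infty$ is $a_\infty$-harmonic in the limit domain. In the boundary case it vanishes on the flat side.

Next test (3.7) with $I_h(\zeta^2U)$, where $\zeta\in C_c^\infty(B_1)$. By (3.1),
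$$\int a(z)\nabla U\cdot\nabla(\zeta^2U)\longrightarrow0=\int a_\infty\nabla U_\infty\cdot\nabla(\zeta^2U_\infty).$$
The terms containing $\nabla\zeta$ converge. Hence the weighted energies converge, and $U\to U_\infty$ strongly in $H^1(B_{1/2})$.

The vector $\nabla U_\infty(0)$ lies in the limit of the spaces $\mathcal N$. Regularity for constant coefficients gives $|\nabla U_\infty-\nabla U_\infty(0)|\le C_*\vartheta$ in the part of $B_\vartheta$ inside the limit domain, with $C_*$ independent of $\vartheta$. Therefore $\limsup\Phi(\vartheta\rho)/\Phi(\rho)\le C_*\vartheta$. This is a contradiction if $C_*\vartheta<\vartheta^{1/2}$, and (3.6) is proved.

We now iterate (3.6). We have $|\nabla v|_{\vartheta\rho}\le|\nabla v|_\rho+C\Phi(\rho)$. So for large $C'$, the quantity $F(\rho)=|\nabla v|_\rho+C'\Phi(\rho)$ satisfies
$$F(\vartheta\rho)\le(1+C\rho)F(\rho)+C\rho^{1/2}\|g\|_6.$$
It therefore stays bounded along the radii $\vartheta^j\rho$. Put $\mathcal M_\rho=|\nabla v|_\rho+\|g\|_6$. Inserting this bound into (3.6) gives, for $\eta\le\rho'\le\rho$,
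$$|\nabla v|_{\rho'}\le C\mathcal M_\rho,\qquad\Phi(\rho')\le C(\rho'/\rho)^{1/4}\big(\Phi(\rho)+\rho^{1/2}\mathcal M_\rho\big).\tag{3.8}$$
The radii between $\eta$ and $\eta/\eta_0$ only affect the constants.

Let $y\in D_3(x)$. If $\delta(y)\ge1/4$, apply (3.8) at $y$ with $\rho=1/4$. Otherwise, apply it at the nearest boundary point with $\rho=1$, and then, for radii below $\delta(y)$, at $y$ with $\rho=\delta(y)$. We find that for $\eta\le\rho'\le1/4$ the root mean square of $\nabla v$ on $D_{\rho'}(y)$ is at most $C\mathcal M$. Its root mean square oscillation there is at most $C\mathcal M\rho'^{\,1/4}$.

Summation over dyadic radii gives the assertions for the averages of $\nabla v$ over balls of radius $2\eta$. If $b$ is such an average, the inverse inequality applied to $v-I_h(b\cdot z)$ shows that $\nabla v$ differs from $b$ by at most $C\mathcal M\eta^{1/4}$ on the central element. ∎

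For $x\in\Omega^\ell$, let $g_x$ and $g_x^0$ be the functions determined by
$$(J_h^2f)(x)=(g_x,f),\qquad(J^2f)(x)=(g_x^0,f).$$
Note that $g_x^0\ge0$.

**Lemma 3.4.** *For $x\in\Omega^\ell$ we have $[g_x^0]_x\le C\delta_1(x)$ and $[g_x-g_x^0]_x\le\epsilon\,\delta_1(x)$.*

*Proof.* Integration along segments shows that a locally Lipschitz function $v$ vanishing on $\partial\Omega$ satisfies
$$|v(x)|\le C\delta_1(x)\big(\|\nabla v\|_{L^\infty(D_1(x))}+\|v\|_{L^2(D_1(x))}\big).\tag{3.9}$$
Apply Lemma 3.3 to $v=J_h^2f$, with $g=J_hf-v$. By (3.4) and the embedding $H^1\subset L^6$, we have $\mathcal M\le C\|e^{\xi\cdot(z-x)}f\|$ for $|\xi|\le2\gamma$. Then (3.9) and duality give
$$\|e^{\xi\cdot(z-x)}g_x\|\le C\delta_1(x),\qquad|\xi|\le2\gamma.\tag{3.10}$$
The same holds for $g_x^0$, because the continuous version of Lemma 3.3 is classical.

The error $e=(J_h^2-J^2)f$ satisfies $\|e\|_{H^1}\le C\eta^{1/4}\|f\|$. Comparing $\nabla e$ with its averages over balls of radius $\rho\ge\eta$, we get
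$$\|\nabla e\|_{L^\infty(D_1(x))}\le C\big(\rho^{1/4}+\rho^{-3/2}\eta^{1/4}\big)\|f\|.$$
Take $\rho=\eta^{1/7}$ and use (3.9). This gives $\|g_x-g_x^0\|\le C\eta^{1/28}\delta_1(x)$. The Cauchy–Schwarz inequality and (3.10) yield the weighted bound. ∎

### 3.4. Estimates for the continuous kernels

We use the following theorem of Lierl and Saloff-Coste [20, Theorem 1.1], stated in the original variables. Let $\psi>0$ be the first eigenfunction of $\mathcal A$. For $0<\rho\le1$, let $x_\rho$ be a point with $|x-x_\rho|\le\rho$ and $\delta(x_\rho)\ge c\rho$. Then for $0<t\le1$ the Dirichlet heat kernel is bounded above and below, with different constants, by
$$\frac{C\,\psi(x)\psi(y)}{t^{d/2}\,\psi(x_{\sqrt t})\,\psi(y_{\sqrt t})}\,e^{-c|x-y|^2/t}.$$
The theorem applies because $-\mathcal A$ is a Laplace–Beltrami operator plus a smooth vector field. Moreover, a bounded Lipschitz domain is inner uniform, and its inner distance is comparable to the Euclidean one.

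Return to the scaled variables. Let $p_t$ be the heat kernel and put $\omega(x)=p_1(x,x)^{1/2}$. Thus $\omega(x)$ is comparable to the quotient $\psi(x)/\psi(x_\ell)$ of the original variables. Harnack chains show that $\psi(x_\rho)$ varies at most polynomially in $\rho$. Hence, for some $\nu>0$,
$$\begin{aligned}
p_t(x,y)&\le C(t^\nu+t^{-\nu})\,\omega(x)\omega(y)\,e^{-c|x-y|^2/t},&&t>0,\\
p_t(x,y)&\ge c\,t^{-\nu}\,\omega(x)\omega(y)\,e^{-C|x-y|^2/t},&&1\le t\le\ell^{-2}.
\end{aligned}\tag{3.11}$$
For $t>\ell^{-2}$, the upper bound follows from $p_t(x,y)\le\omega(x)\omega(y)$, since $|x-y|^2/t$ is then bounded.

The usual Gaussian upper bound gives $\omega\le C$. Hopf's barrier, placed in an interior ball of unit radius, gives
$$\omega(x)\ge c\,\delta_1(x),\qquad x\in\Omega^\ell.\tag{3.12}$$

Fix an integer $m>\nu$. Insert (3.11) into
$$J^j=\int_0^\infty\frac{t^{j-1}}{(j-1)!}\,e^{-t}p_t\,dt.$$
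After decreasing $\gamma$ if necessary, we obtain
$$0\le J^j(x,y)\le C\omega(x)\omega(y)e^{-2\gamma|x-y|},\qquad m\le j\le4m.\tag{3.13}$$
The value of $\gamma$ is now fixed. Put
$$P=J^m,\qquad T=P^2,\qquad W(x,y)=\omega(x)\omega(y)e^{-\gamma|x-y|}.$$
By (3.13), $[P(x,\cdot)]_x\le C\omega(x)$ for every $x\in\Omega$, including points near $\Sigma$.

**Lemma 3.5.** *There is $\beta\in(0,1)$ such that, for small $\ell$, the operators $H=\sum_{n\ge0}\beta^nT^n$ and $G=HT$ satisfy the kernel estimates*
$$HW\asymp WH\asymp HJ^j\asymp G,\qquad m\le j\le4m.$$

*Proof.* Let $s>0$ be small, and put $\varrho=1-s^2$ and $\beta_0=\varrho^{2m}$. For $t\ge1$,
$$\sum_{n\ge0}\beta_0^n\frac{t^{2mn+j-1}}{(2mn+j-1)!}\ge c\,e^{\varrho t}.$$
Indeed, the left side divided by $e^{\varrho t}$ is positive and continuous. Averaging over roots of unity shows that it tends to $\varrho^{1-j}/(2m)$ as $t\to\infty$.

Let $R=|x-y|$, and integrate the lower bound in (3.11) over $1+R/s\le t\le2+R/s$. Since $R\le C/\ell$, this interval lies below $\ell^{-2}$ when $\ell$ is small. We get
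$$\sum_{n\ge0}\beta_0^n(T^nJ^j)(x,y)\ge c_s(1+R)^{-\nu}e^{-(C+1)sR}\,\omega(x)\omega(y)\ge cW(x,y),$$
once $s$ is fixed with $(C+1)s<\gamma$.

Choose $\beta\in(\beta_0,1)$ and multiply by $H$ on either side. Since $\sum_{i\le n}\beta^{n-i}\beta_0^i\le C\beta^n$, both $HW$ and $WH$ are at most $CHJ^j$. The reverse inequalities follow from $J^j\le CW$. Finally, $G=HJ^{2m}$. ∎

### 3.5. Proof of Theorem 3.1

Put $\tau=\kappa^{2m}$. Choose $\theta_0$ so that $\kappa\ge1-\theta_0$ implies $\tau\ge(1+\beta)/2$. Let $q(t)=\sum_{i<2m}\kappa^it^i$. By (3.2),
$$\Gamma_\mu(x,y)=\big(g_x,(I-\tau J_h^{2m})^{-1}q(J_h)g_y\big).$$

By Lemma 3.2, the self-adjoint operator
$$D=\big(I-\tau(J_h^{2m}-T)\big)^{-1}$$
satisfies $[D-I]\le\epsilon$. Since $\|J_h\|<1$, the operator $D^{-1}-\tau P^2=I-\tau J_h^{2m}$ is positive definite with a bounded inverse. Hence $\tau\|PD^{1/2}\|^2<1$, and $I-\tau PDP$ is also positive definite with a bounded inverse. The Woodbury identity gives
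$$\Gamma_\mu(x,y)=\big(g_x,Dq(J_h)g_y\big)+\tau\big(X,(I-\tau PDP)^{-1}Y\big),\tag{3.14}$$
where $X=PDg_x$ and $Y=PDq(J_h)g_y$.

Put $V=P(\tau D-\beta I)P$, so that $I-\tau PDP=H^{-1}-V$. For small $\eta$, the operator $V$ is positive semidefinite. Therefore $\|H^{1/2}VH^{1/2}\|<1$, and
$$(I-\tau PDP)^{-1}Y=\sum_{n\ge0}Z_n,\qquad Z_n=(HV)^nHY,\tag{3.15}$$
with convergence in $L^2$.

By (3.3), (3.12) and Lemma 3.4, the following pointwise relations hold on all of $\Omega$:
$$\begin{aligned}
V&=(\tau-\beta)T+O(\epsilon)W,\\
X&=J^{m+2}(\cdot,x)+O(\epsilon)W(\cdot,x),\\
Y&=\big(J^{m+2}q(J)\big)(\cdot,y)+O(\epsilon)W(\cdot,y).
\end{aligned}$$
In the same way, since $(g_x^0,q(J)g_y^0)\ge0$, the first term of (3.14) is at least $-\epsilon W(x,y)$.

For small $\eta$, Lemma 3.5 now shows that $HV\asymp G$ and $HY\asymp G(\cdot,y)$. By induction,
$$Z_n\asymp GF_n\qquad\text{with }F_n\ge0,$$
where $F_0$ is the unit mass at $y$ and $F_n=Z_{n-1}$ for $n\ge1$. The constants do not depend on $n$. Using $G=HT$ and Lemma 3.5 once more, we find
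$$(X,Z_n)\ge c\,(J^{m+2}HTF_n)(x)-\epsilon\,(WHTF_n)(x)\ge c\,(GTF_n)(x)\ge0.$$

So every term of (3.15) makes a nonnegative contribution to (3.14). The term with $n=0$ contributes at least
$$c\,(HJ^{4m})(x,y)\ge c\,(HW)(x,y)\ge cW(x,y).$$
Thus $\Gamma_\mu(x,y)\ge(c-\epsilon)W(x,y)$. It remains to take $\eta\le1/K_0$ with $K_0$ large, use (3.12), and undo the scaling. ∎

## 4. Fractional powers on general meshes

We keep the assumptions of Section 3.1 and return to the original variables.

### 4.1. The unmodified method

**Theorem 4.1.** *There are $K,h_0,c>0$ and $\alpha_0<1$ with the following properties. Let $h\le h_0$, and let $x,y\in\Omega$ be at distance at least $Kh$ from $\Sigma$.*

*(a) For every $\alpha\in(0,1)$, the kernel of $\mathbb A^{-\alpha}\pi_h$ is positive at $(x,y)$ if $|x-y|\ge Kh\,(1+\log(1/\alpha))$.*

*(b) Let $d=2$, $\alpha_0\le\alpha<1$ and $\delta(x)\ge Kh$. Then this kernel is positive at $(x,y)$ with no restriction on $|x-y|$. The same holds for the BURA kernel if $E_{\alpha,k}\le ch^{2\alpha}$.*

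*Proof.* By (3.2),
$$R_\mu=\ell^2(J_h+\kappa J_h^2+\kappa^2J_h^3)+\kappa^3\Gamma_\mu.\tag{4.1}$$
Evaluation at $x$ is represented on $V_h$ by a function supported in one element, with norm at most $Ch^{-d/2}\delta_h(x)$. Hence (3.4) gives
$$|J_h^j(x,y)|\le Ch^{-d}\delta_h(x)\delta_h(y)\,e^{-2\gamma|x-y|/\ell},\qquad j=1,2,3.\tag{4.2}$$

First take $\ell=K_0h$. For $\mu\le\theta_0\ell^{-2}$ use (4.1), (4.2) and $\Gamma_\mu\ge0$. For larger $\mu$ use (2.3). This gives $\gamma_1>0$ such that, for all $\mu\ge0$,
$$R_\mu(x,y)\ge-\frac{Ce^{-\gamma_1|x-y|/h}}{1+\mu h^2}\,\mathcal E,\qquad\mathcal E=h^{2-d}\delta_h(x)\delta_h(y)\,e^{-\gamma_1|x-y|/h}.\tag{4.3}$$

Next take $\ell=K_1h$ with $K_1=\max\{K_0,\gamma/\gamma_1\}$. The lower bound of Theorem 3.1 decays more slowly than (4.2). So (4.1) yields constants $K_2,\theta_1>0$ such that
$$R_\mu(x,y)\ge c\,\mathcal E\qquad\text{for }0\le\mu\le b=\theta_1h^{-2},\quad|x-y|\ge K_2h.\tag{4.4}$$
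For such $x,y$, integration against $\mu^{-\alpha}$ bounds the kernel of $\mathbb A^{-\alpha}\pi_h$ from below by
$$c_\alpha b^{1-\alpha}\mathcal E\Big(\frac c{1-\alpha}-\frac C\alpha e^{-\gamma_1|x-y|/h}\Big).$$
This proves (a).

For (b), we extend (4.4) to $|x-y|\le K_2h$, with a smaller $\theta_1$. Write $\|v\|_\mu^2=a(v,v)+\mu\|v\|^2$. The function $R_\mu$ is the reproducing kernel of $V_h$ for this norm. Therefore
$$2R_\mu(x,y)=R_\mu(x,x)+R_\mu(y,y)-\sup_{v\in V_h}\frac{|v(x)-v(y)|^2}{\|v\|_\mu^2}.$$
For $d=2$, the inverse inequality bounds the supremum by a constant.

Let $L$ be large and $\delta(x)\ge2Lh$. Let $v$ be the interpolant of
$$z\mapsto\min\Big\{1,\frac{\log_+(Lh/|z-x|)}{\log L}\Big\}.$$
Then $v(x)=1$, and $\|v\|_\mu^2\le C/\log L$ for $\mu h^2\le L^{-3}$. Hence $R_\mu(x,x)\ge c\log L$. Fixing $L$ large enough gives $R_\mu(x,y)\ge1\ge\mathcal E$ for these $\mu$. Together with (4.3) and (4.4), this verifies (2.1). Lemma 2.1 completes the proof. ∎

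### 4.2. A positivity preserving rational method for all $\alpha$

Fix $\alpha\in(0,1)$ and $K\ge K_0$, and put $\ell=Kh$. In view of Theorem 3.1, we look for an approximation of $\lambda^{-\alpha}$ of the form
$$r_h(\lambda)=\frac{\tilde r_h(\lambda)}{(1+\ell^2\lambda)^3},\qquad\tilde r_h(\lambda)=\sum_{j=1}^k\frac{c_j}{\mu_j+\lambda},\qquad c_j>0,\quad0<\mu_j\le\theta_0\ell^{-2}.\tag{4.5}$$

Let $b=\theta\ell^{-2}$, where $\theta>0$ is small. Splitting the scalar version of (1.1) at $\mu=b$ gives
$$(1+\ell^2\lambda)^3\lambda^{-\alpha}=c_\alpha\int_0^b\frac{\mu^{-\alpha}(1-\ell^2\mu)^3}{\mu+\lambda}\,d\mu+c_\alpha b^{-\alpha}\,\Xi_\theta(\lambda/b),\tag{4.6}$$
where
$$\Xi_\theta(z)=(1+\theta z)^3\int_0^1\frac{t^{\alpha-1}}{1+tz}\,dt+\int_0^1t^{-\alpha}\,\frac{(1+\theta z)^3-(1-\theta t)^3}{t+z}\,dt.$$
The last integral is a polynomial in $z$ with coefficients of size $O(\theta)$.

*The second term of (4.6).* Fix $n$ with $2n\ge p+1$. Let $t_1,\dots,t_n$ be the Gauss nodes for the weight $t^{\alpha-1}$ on $(0,1)$. The condition
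$$\Xi_\theta(z)-\sum_{i=1}^n\frac{\beta_i}{1+t_iz}=O(z^n)\qquad(z\to0)$$
is a nonsingular Vandermonde system for the $\beta_i$. At $\theta=0$, its solution consists of the Gauss weights, which are positive.

Fix $\theta\le\theta_0\min_it_i$, independent of $h$, so small that all $\beta_i$ remain positive. Replace $\Xi_\theta$ by the sum. This produces the shifts $b/t_i\le\theta_0\ell^{-2}$.

*The first term of (4.6).* Let $\lambda_*>0$ be a lower bound for the spectrum of $\mathcal A$. Let $L$ be the smallest nonnegative integer with $2^{-L}b\le\lambda_*$. Divide $[0,b]$ into $[0,2^{-L}b]$ and $L$ dyadic intervals. On each interval apply the $n'$-point Gauss rule for the positive weight $\mu^{-\alpha}(1-\ell^2\mu)^3$. Here $n'$ is the smallest positive integer with $9^{-n'}\le h^{p+1}$.

The result has the form (4.5), with
$$k=n+n'(L+1)=O(\log^2(1/h)).$$
Let $\chi$ be the indicator function of $\Omega^\ell$, so that $\chi=1$ in case (S). The method is
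$$w_h=\chi\,r_h(\mathbb A)\pi_h(\chi f).\tag{4.7}$$
It requires $k$ independent solves with the matrices $\mathbb S+\mu_j\mathbb M$, followed by three solves with $\mathbb M+\ell^2\mathbb S$.

### 4.3. Positivity and error estimates

Write $\|v\|_s=\|\mathcal A^{s/2}v\|$. Put $\bar q=p+1$ in case (S), and $\bar q=2$ if $\Omega$ is a convex polytope.

**Theorem 4.2.** *Let $\alpha\in(0,1)$, and let $h$ be sufficiently small.*

*(a) In both cases (S) and (P), if $f\in L^2(\Omega)$ and $f\ge0$, then $w_h\ge0$ everywhere in $\Omega$.*

*(b) In case (S), or if $\Omega$ is a convex polytope, let $0\le s\le\bar q$ and $f\in D(\mathcal A^{s/2})$. Then*
$$\|\mathcal A^{-\alpha}f-w_h\|\le C\,h^{\min\{2\alpha+s,\,\bar q\}}\|f\|_s,\tag{4.8}$$
*with an additional factor $\log(1/h)$ if $2\alpha+s=\bar q$.*

*Proof.* The kernel of (4.7) is $\chi(x)\chi(y)\sum_jc_j\Gamma_{\mu_j}(x,y)$. Part (a) therefore follows from Theorem 3.1. We prove (b) in three steps.

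*Step 1: the scalar error.* Let $\bar\mu$ be the midpoint of one of the quadrature intervals, and let $\lambda\ge\lambda_*$. The Taylor polynomial of $\mu\mapsto(\mu+\lambda)^{-1}$ at $\bar\mu$, of degree $2n'-1$, has relative error
$$\Big|\frac{\mu-\bar\mu}{\bar\mu+\lambda}\Big|^{2n'}\le9^{-n'}$$
on that interval. The Gauss rules have positive weights, so their relative error is at most $Ch^{p+1}$.

The terms with shifts $b/t_i$ are bounded by $C\min\{b^{-\alpha},b^{1-\alpha}/\lambda\}\le C\lambda^{-\alpha}$. For $\lambda\le b$, their sum differs from the last term of (4.6) by at most $Cb^{-\alpha}(\lambda/b)^n$. Hence, for $\lambda\ge\lambda_*$,
$$\tilde r_h(\lambda)\le C\lambda^{-\alpha},\qquad|r_h(\lambda)-\lambda^{-\alpha}|\le C\lambda^{-\alpha}\big(\min\{1,h^2\lambda\}^n+h^{p+1}\big).\tag{4.9}$$
By the spectral theorem, $\|(\mathcal A^{-\alpha}-r_h(\mathcal A))f\|$ is bounded by the right side of (4.8).

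*Step 2: the finite element error.* Let $\Pi_h$ be the Ritz projection. Elliptic regularity, duality and interpolation give
$$\|v-\Pi_hv\|\le Ch^q\|v\|_q,\qquad2\le q\le\bar q.$$
For $v=(\mu+\mathcal A)^{-1}f$ we have
$$v-(\mu+\mathbb A)^{-1}\pi_hf=\big(I-\mu(\mu+\mathbb A)^{-1}\pi_h\big)(v-\Pi_hv).\tag{4.10}$$
The operator on the right has norm at most one. With $q=\min\{\bar q,s+2\}$, the norm of (4.10) is therefore at most $Ch^q(1+\mu)^{(q-s)/2-1}\|f\|_s$.

Each Gauss rule integrates constants exactly, and $1+\mu$ varies by a bounded factor on each interval. The remaining $n$ terms have $c_j\asymp b^{1-\alpha}$ and $\mu_j\asymp b$. Thus
$$\|(\tilde r_h(\mathcal A)-\tilde r_h(\mathbb A)\pi_h)f\|\le Ch^q\|f\|_s\int_0^b\mu^{-\alpha}(1+\mu)^{(q-s)/2-1}\,d\mu.$$
Since $b\asymp h^{-2}$, this is bounded by the right side of (4.8), with the logarithm when $2\alpha+s=\bar q$.

Formula (4.10) with $\mu=\ell^{-2}$ gives $\|(J-J_h)v\|\le Ch^{\bar q}\|v\|_{\bar q}$. By interpolation and telescoping,
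$$\|(J^3-J_h^3)v\|\le Ch^{q'}\|v\|_{q'},\qquad0\le q'\le\bar q.$$
Now write
$$r_h(\mathcal A)-r_h(\mathbb A)\pi_h=(J^3-J_h^3)\tilde r_h(\mathcal A)+J_h^3\big(\tilde r_h(\mathcal A)-\tilde r_h(\mathbb A)\pi_h\big).$$
By (4.9), $\|\tilde r_h(\mathcal A)f\|_{s+2\alpha}\le C\|f\|_s$. This proves (4.8) with $r_h(\mathbb A)\pi_hf$ in place of $w_h$, and so settles case (S).

*Step 3: the cutoff.* Let $\Omega$ be a convex polytope. We claim that
$$\|(1-\chi)v\|\le Ch^{q'}\|v\|_{q'},\qquad0\le q'\le2.\tag{4.11}$$
Cover $\Omega\setminus\Omega^\ell$ by balls of radius $Ch$, centered on $\Sigma$, with bounded overlap. Each ball contains $(d-1)$-dimensional discs of radius $ch$ in two nonparallel facets. A function $v\in H^2\cap H_0^1$ vanishes on both discs, while an affine function is controlled on the ball by its values on them.

The Bramble–Hilbert lemma and the trace inequality therefore bound the $L^2$ norm of $v$ on each ball by $Ch^2$ times that of $D^2v$. Summation and $H^2$ regularity give (4.11) for $q'=2$. The other values follow by interpolation.

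By duality, (4.11) implies $\|\mathcal A^{-\alpha}(1-\chi)\|\le Ch^{2\alpha}$. Steps 1 and 2 with $s=0$ give the same bound for the operator $r_h(\mathbb A)\pi_h(1-\chi)$. Since $1-\chi$ is idempotent, (4.11) yields
$$\|r_h(\mathbb A)\pi_h(1-\chi)f\|\le Ch^{2\alpha+s}\|f\|_s.$$
Finally, with $u=\mathcal A^{-\alpha}f$,
$$u-w_h=(1-\chi)u+\chi\big(u-r_h(\mathbb A)\pi_hf\big)+\chi\,r_h(\mathbb A)\pi_h(1-\chi)f.$$
The first term is bounded by (4.11), and the other two have been estimated above. ∎

**Remark 4.3.** The function $r_h$ is positive and strictly decreasing. Proposition 2.4 therefore shows that the cutoff in (4.7) cannot be omitted in general. It also shows that no other positive, strictly decreasing function of $\mathbb A$ avoids the need for it.

## 5. Concluding remarks

Mass lumping is not necessary for positivity in spectral fractional diffusion on fine quasi-uniform meshes. Under (M1) and (M2), the standard method and its BURA implementation already preserve positivity for $\alpha\ge\alpha_0$, although the solves with large shifts do not. In the setting of Section 3.1, a different rational function gives positivity for every $\alpha$ and every degree, with no angle condition. It uses the same stiffness and mass matrices and $O(\log^2(1/h))$ solves, together with a cutoff near the corners and edges of a polytope.

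Several questions remain open. Apart from Proposition 2.3, our arguments give no usable numerical values for $\alpha_0$, $K_0$ or $\theta_0$. The last two are needed to run (4.7) with a guarantee. We have not determined the exact threshold for the uniform two-dimensional meshes of [13]. Locally refined meshes are not covered, since the proofs rely on a single mesh scale.
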